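# No sway! Optimal scoring of long boxing bouts against partisan judges

Claude

*Autonomous unpublished manuscript*

## Abstract

Proposals to curb partisan judging in boxing compare one scoring rule with another. We ask which rule is best. We use the model of Baumann and Singleton (2024), where judges misread rounds independently at a known rate $\alpha$, and let the number of rounds grow. Any monotone rule that keeps a partisan honest at a fixed stake becomes no more accurate than a coin toss. With three judges, a points rule in which a split round outweighs a unanimous round keeps partisans honest up to a fixed positive stake, and no rule that does so is asymptotically more accurate. For $J$ judges, we construct randomised rules whose winning probabilities no $k$ colluding judges can alter at all, and we find their least limiting error. It beats a coin toss exactly when $J\ge 2k+1$. For such panels and small $\alpha$, it is as low as if the colluders had been identified and removed. Enlarging a panel with $J=2k+1$ sends this error to zero if $\alpha<\frac12-\frac1{\sqrt6}$, and to one half if $\alpha>\frac12-\frac1{\sqrt6}$.

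## 1. Introduction

A bout that goes the distance is decided by a few judges, and they cannot always be trusted. McLaren (2022) documented the manipulation of bouts in Olympic boxing. A governing body rarely knows which judge is compromised, or in whose favour, but it does choose how the scorecards are combined.

Baumann and Singleton (2024) modelled that choice. They compared the current *majority judges rule* with a *majority rounds rule*, which settles each round by a vote and then counts rounds. In three-round bouts that a partisan judge sees their boxer losing, the second rule requires a higher stake before cheating pays. Their simulations also favour it in longer bouts. This leaves the design question open. Can a scoring rule take away a partisan's influence altogether, and how much accuracy must it give up?

We answer this question for long bouts, optimising over all rules. Neither majority rule will do, nor will any rule under which winning a judge's mark never hurts a boxer. However, with three judges, a small change to the majority rounds rule works: a round won 2–1 should earn more points than a round won 3–0. With the right weights, a partisan cannot move the expected points margin.

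A partisan can still make the margin noisier, which helps a boxer who is behind. Our main result, Proposition 3, removes this remaining influence exactly, for any minority coalition, and gives the lowest limiting error at which that can be done. When judges are accurate enough, no rule of any kind has a better limiting worst case. We also obtain a jury theorem with a sharp threshold on the judges' error rate.

The closest earlier work is Chwe (2010). For a single binary question, he showed that non-trivial anonymous procedures that are incentive compatible under opposing biases must be non-monotone. He also found the optimal one, which penalises supermajorities. The idea of rewarding dissent is therefore his, and our three-judge weights apply it to one round. Related mechanisms appear in Wolinsky (2002), Gerardi, McLean and Postlewaite (2009), and Kattwinkel and Winter (2024). Best et al. (2025) solve a Gaussian limit with many senders, each holding one independent signal. Our problem has a fixed panel, many correlated signals and a single verdict. That verdict is a non-linear function of the rounds, so neutralising a judge in each round does not neutralise them in the bout.

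Checking reports against their expected frequencies is familiar from Jackson and Sonnenschein (2007), and from Byzantine function computation (Anilkumar et al., 2025). Guo and Kong (2025) study adversarial experts who see the honest reports, which our judges do not. We borrow three tools: the inversion of known noise (Warner, 1965), unbiased polynomial statistics across tasks, as used for payments by Kong (2020), and limit experiments with efficient scores (van der Vaart, 1998). To our knowledge, the optimal error rates below, and their attainment under exact incentive constraints, are new.

Section 2 sets out the model. Section 3 states and discusses the results, with sketches of the arguments. The Appendix contains the full proofs.

## 2. The Model

Blue ($+1$) meets Red ($-1$) over an odd number $N$ of rounds. The true results $\tau_t\in\{\pm1\}$ are independent and uniform. Judge $j\in\{1,\dots,J\}$, with $J\ge2$, privately sees signals $x_{t,j}$. Each differs from $\tau_t$ with probability $\alpha\in(0,\frac12)$, independently of everything else. Put
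$$\rho=1-2\alpha,\qquad v=(1-\rho^2)/\rho^2 .$$

The judges simultaneously submit marks $s_{t,j}\in\{\pm1\}$. Scoring *fairly* means $s_{t,j}=x_{t,j}$. We write $s^t$ for the marks in round $t$, and $s_K$ for the cards of a set $K$ of judges, and likewise for signals.

A *rule* is any function $f:\{\pm1\}^{N\times J}\to[0,1]$, giving the probability that Blue is declared the winner. Otherwise Red wins. The rule may depend on $\alpha$. Its *robbery rate* $R(f)$ is the probability, under fair scoring, that the declared winner truly won fewer rounds.

As in Baumann and Singleton (2024), a partisan gains a stake $S$ if their boxer wins, and bears a backlash cost $N^{-1}\sum_t\mathbf 1\{s_{t,j}\ne\tau_t\}$. Each altered mark thus costs $\rho/N$ in expectation. Let
$$W(s_K\mid x_K)=\mathbb E[f(s_K,x_{-K})\mid x_K].$$
Fair scoring is always a best response to fair colleagues, for every judge and either allegiance, exactly when $S$ is at most the *critical stake*
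$$\hat S(f)=\min_{j,\;s_j\ne x_j}\ \frac{\rho\, d(s_j,x_j)/N}{|W(s_j\mid x_j)-W(x_j\mid x_j)|},$$
where $d$ counts altered marks.

Colluding judges pool their signals but do not see those of the other judges. Define
$$\operatorname{sway}_k(f)=\max_{|K|\le k,\ x_K,\ s_K}|W(s_K\mid x_K)-W(x_K\mid x_K)|.$$
A rule is *$k$-proof* if this is zero. In particular, it is 1-proof exactly when $\hat S=\infty$. Under a $k$-proof rule, $k$ judges cannot change the winning probabilities even if they learn every true result (Lemma 2).

Limits are taken as $N\to\infty$, with $J$, $k$ and $\alpha$ fixed. For independent standard normals $T$ and $\eta$, write
$$\operatorname{err}(\sigma)=\Pr\{T(T+\sigma\eta)<0\}=\frac{\arctan\sigma}{\pi},\qquad \operatorname{err}(\infty)=\tfrac12 .$$

## 3. Analysis, Results, and Discussion

Consider three judges under the majority rounds rule. A partisan who gifts Blue a small fixed fraction of the rounds pays little backlash, and Blue then wins a long bout with probability tending to one. So, for any fixed $S>0$, the probability of a wrong verdict under their best response tends to one half.

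Under the majority judges rule, a card that always favours Blue gives Blue the bout whenever either fair card does. By the symmetry of the colours, the error is then that of one fair judge, which tends to $\operatorname{err}(\sqrt v)$.

The difficulty goes beyond these two rules. Call a rule *monotone* if changing a mark from Red to Blue never lowers $f$.

**Proposition 1.** *Suppose each $f_N$ is monotone, or depends only on the judges' card totals $\sum_t s_{t,j}$. If $\sqrt N\,\hat S(f_N)\to\infty$, then $R(f_N)\to\frac12$.*

*Sketch of Proof:* Such a rule responds to a true advantage only through changes that individual judges can imitate by altering $O(\sqrt N)$ marks. See Appendix B.

A successful rule must therefore compare the judges within rounds, as Baumann and Singleton proposed, and must also give up monotonicity.

A *table* $g:\{\pm1\}^J\to\mathbb R$ converts a round's marks into points for Blue. Call it *$k$-unbiased* if its expectation given $\tau_t$ equals $\tau_t$ whenever at most $k$ judges submit arbitrary fixed marks and the rest score fairly. Such tables exist exactly when $J\ge2k+1$ (Lemma 1). Let $g_{J,k}$ be the one that minimises $\mathbb E(g(x^t)-\tau_t)^2$. The minimum is
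$$\sigma_{J,k}^2=\min_Q\ \sum_{i=k+1}^J \frac{a_i^2v^i}{\binom Ji},\tag{1}$$
where $Q$ ranges over odd polynomials of degree at most $J$ with $Q(1+z)=1+\sum_{i>k}a_iz^i$. We set $\sigma_{J,k}=\infty$ if $J\le 2k$.

The *points rule* declares Blue the winner if $\sum_tg_{J,1}(s^t)>0$, with a coin toss on an exact tie. For three judges, $\sigma_{3,1}^2=(3v^2+v^3)/4$. Up to scale, the winner of a round then earns
$$1+\rho^2\ \text{ points if it is split},\qquad 3\rho^2-1\ \text{ points if it is unanimous}.$$
At the benchmark $\alpha=0.1$ of Baumann and Singleton, these are $1.64$ and $0.92$. As $\alpha\to0$ they become equal, which is the majority rounds rule.

To see why the weights work, let one judge switch a mark to Blue. Blue's margin rises by $2(1+\rho^2)$ if the other two disagree, which has probability $(1-\rho^2)/2$. It falls by $2(1-\rho^2)$ if they agree, which has probability $(1+\rho^2)/2$. The two effects cancel.

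**Proposition 2.** *Let $J\ge3$. The points rule has $\hat S\ge c$ for all $N$, where $c>0$ depends only on $J$ and $\alpha$. Its robbery rate tends to $\operatorname{err}(\sigma_{J,1})$. Every sequence of rules with $\sqrt N\,\hat S(f_N)\to\infty$ has $\liminf R(f_N)\ge\operatorname{err}(\sigma_{J,1})$.*

*Sketch of Proof:* An altered mark leaves the mean margin unchanged, so it moves the verdict by only $O(1/N)$, the same order as its cost. Conversely, the linearisation of any rule that deters cheating must be a multiple of an unbiased table. See Appendix C.

The tolerable stake need not be small. With three judges, $\alpha=0.1$ and an asymptotically negligible random tie-break, $\liminf\hat S\ge3.77$ (Appendix C). The benchmark stake of Baumann and Singleton is $0.8$.

At higher stakes, a judge may spoil their card to add noise. A rule can detect this and ignore the card, but it is then left with a smaller panel. To remove the incentive, the verdict must be equally noisy whoever is ignored. This suggests the quantity
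$$\sigma^*_{J,k}=\max_{0\le i\le k}\sigma_{J-i,\,k-i}.\tag{2}$$
Our main result is that there is no further cost, even of removing influence exactly.

**Proposition 3.** *Let $k\ge1$. If $J\le2k$, every $k$-proof rule has $R=\frac12$. If $J\ge2k+1$, then*
$$\lim_{N\to\infty}\ \min\{R(f): f\text{ is }k\text{-proof}\}=\operatorname{err}(\sigma^*_{J,k}).$$
*Moreover, in the latter case every sequence with $\operatorname{sway}_k(f_N)\to0$ has $\liminf R(f_N)\ge\operatorname{err}(\sigma^*_{J,k})$.*

*Sketch of Proof:* For the lower bound, $i$ judges submit constant cards, leaving $J-i$ judges of whom $k-i$ may still collude. For the construction, some rounds are used to audit the panel. The audit assigns signed weights to sets of suspects, and a set containing a fair judge has expected weight exactly zero. Each set has its own verdict formula, and the formulas that can matter all have the same expectation. A separate argument shows that the weighted sum is almost a probability, and an affine correction makes it one. See Appendix D.

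One could instead tolerate cheating and try to limit the damage. Let $R_k^{\max}(f)$ be the largest probability of a wrong verdict that at most $k$ judges can induce, knowing their own signals and all the true results.

**Proposition 4.** *Let $k\ge1$ and $J\ge2k+1$. There is $\alpha_0(J,k)>0$ such that, for $\alpha\le\alpha_0$,*
$$\lim_{N\to\infty}\ \inf_{\text{all rules }f}R_k^{\max}(f)=\operatorname{err}(\sigma_{J-k,0}),$$
*and $k$-proof rules attain this limit. It is also the best limiting robbery rate of a panel of $J-k$ fair judges. For $J=3$ and $k=1$, the conclusion holds whenever $v\le(\sqrt{17}-3)/2$, and so for all $\alpha\le0.0998$.*

*Sketch of Proof:* No rule can learn from $k$ constant cards, and for small $\alpha$ the maximum in (2) is at $i=k$. See Appendix E.

With three judges and $v\ge(\sqrt{17}-3)/2$, we have instead $\sigma^*_{3,1}=\sigma_{3,1}$. Propositions 2 and 3 then show that $\operatorname{err}(\sigma_{3,1})$ is the best limiting rate compatible with honesty at *every* stake $S>0$. The benchmark $\alpha=0.1$ falls just inside this range.

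Table 1 evaluates the formulas. For comparison, with three judges, one all-Blue card produces limiting errors of 20.5% under majority judges and 50% under majority rounds.

**Table 1.** Limiting robbery rates for $\alpha=0.1$

| $J$ | $k$ | Points rule, fair scoring | Best $k$-proof rule | Lower bound on $R^{\max}_k$ for any rule |
|---|---|---|---|---|
| 3 | 1 | 15.53% | 15.53% | 15.52% |
| 5 | 1 | 6.63% | 8.09% | 8.09% |
| 5 | 2 | – | 13.07% | 10.30% |

Finally, does hiring more judges help, if any minority of them might collude?

**Proposition 5.** *As $k\to\infty$, the optimal limiting rate $\operatorname{err}(\sigma^*_{2k+1,k})$ tends to $0$ if $\alpha<\frac12-\frac1{\sqrt6}\approx0.0918$, and to $\frac12$ if $\alpha>\frac12-\frac1{\sqrt6}$.*

*Sketch of Proof:* For $J=2k+1$ there is only one unbiased table. Its variance decays exponentially in $k$ if $v<\frac12$ and grows exponentially if $v>\frac12$. See Appendix E.

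Condorcet's jury theorem asks only that judges be right more than half the time. For a growing panel that is immune to every minority, the threshold is about 90.8%.

These results have limits. The incentive guarantees hold exactly at finite $N$, but the error rates are asymptotic, and we claim no optimality for twelve rounds. The rules of Proposition 3 are randomised, complicated and dependent on $\alpha$. Dependence on $\alpha$ is unavoidable, as is randomisation for almost every $\alpha$ (Appendix A). We have not found the unrestricted worst-case optimum when $\sigma^*_{J,k}>\sigma_{J-k,0}$.

# Appendix

Let $\Omega=\{\pm1\}^J$. For a single round with true result $\tau$, let $p_\tau$ be the law of one signal, and put $P_\tau=p_\tau^{\otimes J}$. Let $P_\tau^{K,a}$ be the law of the marks when $K$ submits $a\in\{\pm1\}^K$ and the others score fairly. We write $\nu g$ for the integral of $g$ against $\nu$, $\Phi$ for the standard normal distribution function, and $\boldsymbol\tau=(\tau_1,\dots,\tau_N)$.

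We use the following expansion twice. For fixed $\omega$, uniformly over real $b_t$ in a bounded set,
$$\prod_{t=1}^N\Big(\cos\tfrac{\omega}{\sqrt N}+\mathrm i\,b_t\sin\tfrac{\omega}{\sqrt N}\Big)=\exp\Big(\frac{\mathrm i\omega}{\sqrt N}\sum_tb_t+\frac{\omega^2}{2N}\sum_t(b_t^2-1)\Big)+O(N^{-1/2}).\tag{3}$$
It follows from $\log(\cos\epsilon+\mathrm i b\sin\epsilon)=\mathrm i b\epsilon+(b^2-1)\epsilon^2/2+O(\epsilon^3)$.

## Appendix A. Unbiased tables and exact proofness

**Lemma 1.** *For $k\ge0$, a $k$-unbiased table exists if and only if $J\ge2k+1$. The optimal table is unique, odd and symmetric in the judges, and its variance is (1).*

*Proof.* The $k$-unbiased tables form an affine set, invariant under permuting judges and under $g(y)\mapsto-g(-y)$. On this set the objective is $\mathbb Eg^2-1$, which is strictly convex and has the same invariances. So the minimiser, if the set is non-empty, is unique, symmetric and odd.

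Write $g(y)=G(y/\rho)$ with $G$ multilinear on $\mathbb R^J$. Then $P_\tau^{K,a}g=G(a/\rho,\tau,\dots,\tau)$. Hence $g$ is $k$-unbiased exactly when, for both $\tau$, the expansion of $G$ about $(\tau,\dots,\tau)$ has constant term $\tau$ and no terms of degrees $1,\dots,k$.

Symmetric odd $G$ correspond bijectively to odd polynomials $Q(z)=G(z,\dots,z)$ of degree at most $J$. In the expansion about $(1,\dots,1)$, each monomial of degree $i$ has coefficient $a_i/\binom Ji$. Given $\tau_t$, the variables $x_{t,j}/\rho-\tau_t$ are independent, with mean zero and variance $v$. This gives (1).

Finally, the constraints say that $Q$ is odd, $Q(1)=1$, and $(1-z^2)^k$ divides $Q'$. This forces $J\ge2k+1$. Conversely, a multiple of $\int_0^z(1-w^2)^k\,dw$ satisfies them, and it is the only solution when $J=2k+1$. ∎

**Lemma 2.** *A rule is $k$-proof if and only if $\mathbb E[f(s_K,x_{-K})\mid\boldsymbol\tau]=\mathbb E[f(x)\mid\boldsymbol\tau]$ for all $\boldsymbol\tau$, all $|K|\le k$ and all fixed $s_K$.*

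*Proof.* Given $\boldsymbol\tau$, the signals $x_K$ and $x_{-K}$ are independent. Averaging over $\boldsymbol\tau$ given $x_K$ proves sufficiency.

Conversely, fix two choices of $s_K$, and let $b(\boldsymbol\tau)$ be the difference of the resulting conditional expectations. Proofness gives $\mathbb E[b\mid x_K]=0$, and so $\mathbb E[b\mid x_j]=0$ for $j\in K$. The matrix $\Pr(\boldsymbol\tau\mid x_j)$ is a tensor power of an invertible $2\times2$ matrix, so $b=0$. The expectation is thus the same for all $s_K$, and hence equals its value under fair scoring. ∎

**Dependence on $\alpha$ and randomisation.** Extend $f$ multilinearly. By Lemma 2, 1-proofness says that $f(s_j,\rho\boldsymbol\tau,\dots,\rho\boldsymbol\tau)$ does not depend on $s_j$. These are polynomial equations in $\rho$. They hold identically if $f$ is 1-proof for infinitely many $\alpha$. They also hold identically if $f$ is $\{0,1\}$-valued and 1-proof at a transcendental $\alpha$. In either case, every partial derivative of $f$ vanishes at $(r\boldsymbol\tau,\dots,r\boldsymbol\tau)$ for all real $r$. Then $\mathbb E[f\mid\boldsymbol\tau]=f(0)$, and $R(f)=\frac12$.

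## Appendix B. Lower bounds and full proof of Proposition 1

Say that a sequence $(f_N)$ satisfies $(\mathrm C_k)$ if, for every constant $C$,
$$\max\big\{|W(s_K\mid x_K)-W(x_K\mid x_K)| : |K|\le k,\ d(s_K,x_K)\le C\sqrt N\big\}\to0 .$$
Condition $(\mathrm C_0)$ is vacuous. Condition $(\mathrm C_1)$ follows from $\sqrt N\hat S\to\infty$, and $(\mathrm C_k)$ follows from $\operatorname{sway}_k\to0$.

**Lemma 3.** *Under $(\mathrm C_k)$, $\liminf R(f_N)\ge\operatorname{err}(\sigma_{J,k})$.*

It suffices to show that every subsequence has a further subsequence along which $R$ converges to a limit at least this large. We do so in three steps.

### B.1 The limiting rule

Let $\mu=(P_++P_-)/2$, and let $H$ be the space of mean-zero functions in $L^2(\mu)$. Put $m=(P_+-P_-)/(2\mu)\in H$. Then $m(x^t)=\mathbb E[\tau_t\mid x^t]$ and $\|m\|<1$.

Define $Z_N\in H$ by $\langle Z_N,u\rangle=N^{-1/2}\sum_tu(x^t)$. Let $T_N=N^{-1/2}\sum_t\tau_t$, and let $D_N$ indicate a Blue win under fair scoring. By tightness, pass to a subsequence with $(Z_N,T_N,D_N)\Rightarrow(Z,T,D)$. By the central limit theorem, $Z$ is standard normal on $H$ and $Z=Tm+\xi$. Here $\xi$ is independent of $T$ and normal, with non-singular covariance $\Sigma=I-m\otimes m$.

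The verdict $D_N$ is independent of $\boldsymbol\tau$ given the signals. Applying (3) with $b_t=m(x^t)$ gives
$$\mathbb E[e^{\mathrm i\omega T_N}\mid x,D_N]=\exp\big(\mathrm i\omega\langle Z_N,m\rangle-\omega^2(1-\|m\|^2)/2\big)+o_P(1).$$
So $D$ and $T$ are independent given $Z$. Define
$$\varphi(z)=\Pr(D=1\mid Z=z),\qquad F(u)=\mathbb E\varphi(u+\xi),\qquad h(t)=F(tm).$$
Then $h(t)=\Pr(D=1\mid T=t)$, and
$$R(f_N)\to\int_0^\infty[1-h(t)+h(-t)]\,d\Phi(t).\tag{4}$$

Now suppose that the rounds' marks are i.i.d. with law $(1+u_N/\sqrt N)\mu$, where $u_N\to u$ in $H$. Under $\mu$, the likelihood ratio equals $\exp(\langle Z_N,u\rangle-\|u\|^2/2+o_P(1))$. Its second moment is at most $e^{\|u_N\|^2}$, so it is uniformly integrable. Blue's winning probability therefore tends to
$$\Psi(u)=\mathbb E\big[De^{\langle Z,u\rangle-\|u\|^2/2}\big]=\mathbb E\varphi(Z+u)=\mathbb EF(u+Tm).\tag{5}$$
The function $\Psi$ is real-analytic, and $\Psi(\theta m)=\mathbb Eh(\theta+T)$. We will use the fact that Gaussian convolution is injective on bounded continuous functions.

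### B.2 The incentive constraints

Let $U_K\subset H$ be spanned by the functions $(P_\tau^{K,b}-P_\tau^{K,a})/\mu$, and put $U=\sum_{|K|\le k}U_K$. Write $y_j$ for the $j$th coordinate function on $\Omega$. For $j\in K$,
$$y_j-\rho m=\frac1{2\mu}\sum_\tau(y_j-\rho\tau)P_\tau\in U_{\{j\}}\subset U_K,\tag{6}$$
because $y_j-\rho\tau$ has mean zero under $P_\tau$.

Fix $K$ with $1\le|K|\le k$, a judge $j\in K$ and $\theta\in\mathbb R$. Reweight the signals by $\prod_t(1+\theta x_{t,j}/\sqrt N)$. This leaves the law of $x_{-K}$ given $x_K$ unchanged.

Fix constants $c_{ab}\ge0$. Independently in each round, let the coalition report $b$ on seeing $a\ne b$ with probability $c_{ab}/\sqrt N$. It alters $O(\sqrt N)$ marks in expectation. By $(\mathrm C_k)$ and Markov's inequality, the winning probability changes by $o(1)$. Hence (5) gives
$$\Psi\Big(\theta y_j+\sum_{a\ne b} c_{ab}w_{ab}\Big)=\Psi(\theta y_j),\qquad w_{ab}=\frac1{2\mu}\sum_\tau p_\tau^{\otimes K}(a)\big(P_\tau^{K,b}-P_\tau^{K,a}\big).$$
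By analyticity, this holds for all real $c_{ab}$.

If $a$ and $b$ differ in one coordinate, they have different likelihood ratios for $\tau$. Then $w_{ab}$ and $w_{ba}$ span the two functions $(P_\pm^{K,b}-P_\pm^{K,a})/\mu$. So the $w_{ab}$ span $U_K$. Together with (6), this yields
$$\Psi(\theta m+u)=\Psi(\theta m)\qquad(\theta\in\mathbb R,\ u\in U_K).\tag{7}$$
Thus $\nabla\Psi(\theta m)\perp U$ for all $\theta$. Since $\nabla\Psi(\theta m)=\mathbb E\nabla F((\theta+T)m)$, injectivity gives $\nabla F(tm)\perp U$ for all $t$.

### B.3 The accuracy bound

If $\varphi$ is almost everywhere $0$, or almost everywhere $1$, then (4) equals $\frac12$. Otherwise $0<F<1$. Fix $t$ and put $\gamma=\nabla(\Phi^{-1}\circ F)(tm)$, so that $\gamma\perp U$.

If $\langle u,\Sigma^{-1}u\rangle=1$, then $\langle\Sigma^{-1}u,\xi\rangle$ is standard normal, and
$$\partial_uF(tm)=\mathbb E\big[\varphi(tm+\xi)\langle\Sigma^{-1}u,\xi\rangle\big]\le\Phi'\big(\Phi^{-1}(F(tm))\big).$$
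The inequality holds because, among $[0,1]$-valued variables with a given mean, the indicator of an upper tail maximises this expectation. It follows that $\langle\gamma,\Sigma\gamma\rangle\le1$.

Let $\beta=\langle\gamma,m\rangle=(\Phi^{-1}\circ h)'(t)$. If $\beta\ne0$, put $g=\gamma/\beta$. From $\mu g=0$ and $\langle g,m\rangle=1$ we get $P_\tau g=\tau$. From $g\perp U$ we then get that $g$ is $k$-unbiased. Hence
$$\sigma_{J,k}^2\le\|g\|^2-1=\langle g,\Sigma g\rangle\le\beta^{-2}.$$
So $\Phi^{-1}\circ h$ is $1/\sigma_{J,k}$-Lipschitz, which gives $h(t)-h(-t)\le2\Phi(t/\sigma_{J,k})-1$ for $t>0$. The limit in (4) is therefore at least
$$2\int_0^\infty\Phi(-t/\sigma_{J,k})\,d\Phi(t)=\operatorname{err}(\sigma_{J,k}).$$
This proves Lemma 3. ∎

### B.4 Proof of Proposition 1

Take $k=1$ and a subsequence as above, on which all the rules are of the same one of the two kinds. Let $\gamma=\nabla\Psi(\theta m)\in H$. By (7), $\gamma\perp U$.

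If the rules are monotone, moving probability from $y'\in\Omega$ to $y\ge y'$ cannot lower Blue's chances. So $\gamma(y)\ge\gamma(y')$.

Suppose instead that they depend only on card totals. Let $u,u'\in H$ have the same inner products with $y_1,\dots,y_J$. Under $(1+u/\sqrt N)\mu$ and $(1+u'/\sqrt N)\mu$, the vectors of totals have the same mean. Both are sums of i.i.d. vectors whose laws tend to $\mu$, which has full support on $\Omega$. By the lattice local limit theorem, their laws differ by $o(1)$ in total variation. So $\Psi(u)=\Psi(u')$, and $\gamma$ is a linear combination of the $y_j$.

In both cases, for each $j$, the difference $\gamma(+1,y_{-j})-\gamma(-1,y_{-j})$ has a single weak sign. It has mean zero under $P_+$, because $\gamma\perp U_{\{j\}}$, so it vanishes. Thus $\gamma$ is constant, and hence zero. So $\Psi(\theta m)$ does not depend on $\theta$, the function $h$ is constant, and (4) equals $\frac12$. ∎

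## Appendix C. Full proof of Proposition 2

The lower bound is Lemma 3. Put $g=g_{J,1}$. The error $g(x^t)-\tau_t$ is uncorrelated with $\tau_t$ and has variance $\sigma^2_{J,1}$. The bivariate central limit theorem therefore gives the limiting robbery rate. It remains to bound $\hat S$.

Let $g_i$ be the value of $g$ when $i$ marks are Blue. Let $\mathcal D$ be the set of non-zero gaps $|g_{i+1}-g_i|$. Since $g$ is odd, the first and last gaps are equal. So, whichever mark one judge submits, and for each $\Delta\in\mathcal D$, the round's score has two atoms $\Delta$ apart, each with probability at least $\alpha^{J-1}$.

Fix $\boldsymbol\tau$, one judge's card and a round $t_0$. Let $Y$ be the total score in the other rounds, and put $F(z)=\Pr(Y+z>0)$. The argument for $\Pr(Y+z\ge0)$ is the same, and the rule averages the two. All constants below depend only on $J$ and $\alpha$.

Fix $\Delta\in\mathcal D$ and put $p=2\alpha^{J-1}$. The law of each round's score is a mixture giving weight $p$ to a fair coin between the two atoms. Hence $Y=Y'+\Delta B$, where $M\sim\mathrm{Bin}(N-1,p)$ and, given $(M,Y')$, $B\sim\mathrm{Bin}(M,\frac12)$. Writing $b_M$ for the mass function of $B$,
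$$d_\Delta(z):=F(z+\Delta)-F(z)=\mathbb E\,b_M\big(\lfloor(-z-Y')/\Delta\rfloor\big).$$
Adjacent values of $b_M$ differ by $O(1/(M+1))$, and $\mathbb E[1/(M+1)]\le1/(Np)$. So $d_\Delta(z)=d_\Delta(0)+O(1/N)$, uniformly for bounded $z$.

For $\Delta,\Delta'\in\mathcal D$, we have the identity
$$\int_0^{\Delta'}d_\Delta(z)\,dz=\int_0^{\Delta}d_{\Delta'}(z)\,dz .$$
So all the ratios $d_\Delta(0)/\Delta$ equal a common number $\beta$, up to $O(1/N)$. Telescoping gives
$$F(g_i)=F(g_0)+\beta(g_i-g_0)+O(1/N)\qquad(0\le i\le J).$$
The score in round $t_0$ has mean $\tau_{t_0}$ under either mark. Changing that mark therefore changes Blue's winning probability, given $\boldsymbol\tau$, by at most $C/N$.

Change the marks one at a time, and average over $\boldsymbol\tau$ given $x_j$. This gives $|W(s_j\mid x_j)-W(x_j\mid x_j)|\le C\,d(s_j,x_j)/N$, and so $\hat S\ge\rho/C$. ∎

**An explicit constant.** For $J=3$, the table is $g(y)=(y_1+y_2+y_3)/(2\rho)-y_1y_2y_3/(2\rho^3)$. Add $N^{1/4}\eta$ to the total before taking its sign, which leaves the limiting robbery rate unchanged. Now condition on $x_j$ instead of $\boldsymbol\tau$. A round's score has mean $\rho x_{t,j}$. By direct calculation, its variance is $w^2=1+\sigma_{3,1}^2-\rho^2$ if the mark is fair, and $w^2+2v$ if it is altered.

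Put $F(z)=\Pr(Y+N^{1/4}\eta+z>0)$. The characteristic function of $Y$ is at most $e^{-cN\omega^2}$ in modulus near zero, and the Gaussian noise suppresses the other frequencies. Fourier inversion thus gives, uniformly in the signals and the card,
$$F'''=O(N^{-3/2}),\qquad F''(0)=\frac{\Phi''(\mathbb EY/\sqrt{\operatorname{Var}Y})}{\operatorname{Var}Y}+o(1/N).$$
By Taylor's theorem, one alteration changes the winning probability by $vF''(0)+O(N^{-3/2})$. Since $|\Phi''|\le(2\pi e)^{-1/2}$, we get $\liminf\hat S\ge\rho w^2\sqrt{2\pi e}/v$. At $\alpha=0.1$ this exceeds $3.77$.

## Appendix D. Full proof of Proposition 3

### D.1 No honest majority

Suppose $J\le2k$. Split the panel into two sets of size at most $k$. Give one set signals generated by $\boldsymbol\tau$, and the other independent signals generated by $\boldsymbol\tau'$. Applying Lemma 2 to each set in turn shows that Blue's winning probability equals both $\mathbb E[f\mid\boldsymbol\tau]$ and $\mathbb E[f\mid\boldsymbol\tau']$. This function is therefore constant, and $R=\frac12$.

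From now on, $J\ge2k+1$.

### D.2 The lower bound

Let $\operatorname{sway}_k(f_N)\to0$. Lemma 3 gives the term $i=0$ of (2). For $1\le i\le k$, fix a set $A$ of $i$ judges, and obtain $f_N'$ from $f_N$ by replacing their cards with all-Blue cards.

View $f_N'$ as a rule for the other $J-i$ judges. A deviation by $k-i$ of them compares two deviations by at most $k$ judges under $f_N$. Averaging over $x_A$ gives $\operatorname{sway}_{k-i}(f_N')\le2\operatorname{sway}_k(f_N)$. By Lemma 3, $\liminf R(f_N')\ge\operatorname{err}(\sigma_{J-i,k-i})$.

It remains to show that $R(f_N')-R(f_N)\to0$. View both as rules for $J$ judges. Along a common subsequence, B.1 supplies limits $\Psi,h$ for $f_N$ and $\widetilde\Psi,\widetilde h$ for $f_N'$. For $j\in A$ and all $\theta$,
$$\Psi(\theta\rho m)=\Psi(\theta y_j)=\widetilde\Psi(\theta y_j)=\widetilde\Psi(\theta\rho m).$$
The first equality follows from (6) and (7). The second holds because the sway vanishes and the reweighting by $\theta y_j$ depends only on $x_A$. The third holds because $f_N'$ ignores judge $j$, while by (6) the two perturbations give the other judges the same law.

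By injectivity, $h=\widetilde h$. Equation (4) now shows that the two robbery rates have the same limit.

### D.3 Verdict formulas for each set of suspects

Fix $\sigma>\sigma^*_{J,k}$ and $\epsilon>0$. Let $\mathcal A$ be the family of sets of at most $k$ judges, including the empty set. For $A\in\mathcal A$, let $g_A$ be the table $g_{J-|A|,k-|A|}$ applied to the judges outside $A$. Then
$$P_\tau^{K,a}g_A=\tau\quad\text{whenever }A\subset K\in\mathcal A.\tag{8}$$
For a distribution $\nu$ on $\Omega$, put $q_A(\nu)=\nu(g_A^2)-1$. Since $g_A$ is odd, for both $\tau$ and all $a$,
$$q_A(P_\tau^{A,a})=\sigma^2_{J-|A|,k-|A|}<\sigma^2.\tag{9}$$

Choose a trigonometric polynomial $\psi(z)=\sum_\omega c_\omega e^{\mathrm i\omega z}$, with values in $[0,1]$, such that
$$\mathbb E\,\big|\psi(T+\sigma\eta)-\mathbf 1\{T+\sigma\eta>0\}\big|<\epsilon .$$
A Fejér mean of a square wave with a long period will do. For any real $b$, put $\psi_b(z)=\sum_\omega c_\omega e^{-b\omega^2/2}e^{\mathrm i\omega z}$. If $b\ge0$, then $\psi_b(z)=\mathbb E\psi(z+\sqrt b\,\eta)\in[0,1]$. Choose $B\ge1$ bounding $|\psi_{\sigma^2-q_A(\nu)}(z)|$ over all $A$, $\nu$ and $z$.

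For a set $\Lambda$ of rounds, define the real-valued function
$$F_{A,\Lambda}(s)=\sum_\omega c_\omega e^{-\sigma^2\omega^2/2}\prod_{t\notin\Lambda}\Big(\cos\tfrac{\omega}{\sqrt N}+\mathrm i\,g_A(s^t)\sin\tfrac{\omega}{\sqrt N}\Big).$$
Suppose that a coalition $K\in\mathcal A$ containing $A$ submits fixed cards. Given $\boldsymbol\tau$, the factors are independent, and by (8) they have means $e^{\mathrm i\omega\tau_t/\sqrt N}$. Hence, exactly,
$$\mathbb E[F_{A,\Lambda}\mid\boldsymbol\tau]=\psi_{\sigma^2}\Big(N^{-1/2}\sum_{t\notin\Lambda}\tau_t\Big)=:h_\Lambda(\boldsymbol\tau).\tag{10}$$
The right-hand side depends neither on $A$ nor on the coalition's cards.

Let $\nu_s$ be the empirical distribution of $s^1,\dots,s^N$. For fixed $|\Lambda|$, equation (3) gives, uniformly over *all* $s$ and $\Lambda$,
$$F_{A,\Lambda}(s)=\psi_{\sigma^2-q_A(\nu_s)}\big(\sqrt N\,\nu_sg_A\big)+O(N^{-1/2}).\tag{11}$$
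So $F_{A,\Lambda}$ is almost a probability wherever $q_A(\nu_s)<\sigma^2$. We add one more index, $*$, for cards that no coalition explains, and put $F_{*,\Lambda}=\frac12$.

### D.4 The audit

For $K\in\mathcal A$, let $V_K\subset\mathbb R^\Omega$ be the linear span of the laws $P_\tau^{K,a}$. The products $p_{y_1}\otimes\dots\otimes p_{y_J}$, for $y\in\Omega$, form a basis of $\mathbb R^\Omega$. The space $V_K$ is spanned by those products for which $y$ is constant outside $K$. Since $J\ge2k+1$, any $K,K'\in\mathcal A$ both omit some judge. Therefore
$$V_K\cap V_{K'}=V_{K\cap K'}.\tag{12}$$

Define polynomials on $\mathbb R^\Omega$ by
$$Q_A(\nu)=\prod_{K\in\mathcal A,\ K\not\supset A}\operatorname{dist}(\nu,V_K)^2,\qquad Q_*(\nu)=\prod_{K\in\mathcal A}\operatorname{dist}(\nu,V_K)^2 .$$
The relatively open sets $O_A=\{Q_A>0,\ q_A<\sigma^2\}$ and $O_*=\{Q_*>0\}$ cover the simplex of distributions on $\Omega$. To see this, let $\nu\notin O_*$. By (12), there is a smallest $A\in\mathcal A$ with $\nu\in V_A$, and then $Q_A(\nu)>0$. Also, $\nu$ is an affine combination of the $P_\tau^{A,a}$, so $q_A(\nu)<\sigma^2$ by (9).

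Let $(\chi_A)$, for $A\in\mathcal A\cup\{*\}$, be a continuous partition of unity on the simplex, with supports inside these sets. Fix $\delta>0$. For $A\ne\varnothing$, the function $\chi_A/Q_A$, extended by zero, is continuous. By the Weierstrass theorem, we can approximate $\chi_A$ uniformly by a polynomial $\pi_A$ that is divisible by $Q_A$. Put $\pi_\varnothing=1-\sum_{A\ne\varnothing}\pi_A$, and take the approximations close enough that
$$\sum_A|\pi_A-\chi_A|\le\delta\quad\text{on the simplex}.\tag{13}$$

Make the $\pi_A$ homogeneous of a common degree $\ell$, by multiplying each monomial by a power of the total mass. Let $\kappa_A$ be the associated symmetric $\ell$-linear forms. For a set $\Lambda$ of $\ell$ rounds, write $\kappa_A(s^\Lambda)$ for the value of $\kappa_A$ at the point masses on $s^t$, $t\in\Lambda$. These weights have three properties.

1. We have $\sum_A\kappa_A(s^\Lambda)=1$. This is because the homogenised polynomials sum to the $\ell$th power of the total mass.

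2. The average of $\kappa_A(s^\Lambda)$ over all $\Lambda$ is $\pi_A(\nu_s)+O(1/N)$, uniformly in $s$. This follows by comparing sampling with and without replacement.

3. If $K\in\mathcal A$ submits fixed cards, and $A=*$ or $A\not\subset K$, then $\mathbb E[\kappa_A(s^\Lambda)\mid\boldsymbol\tau]=0$.

For the third property, note that $\pi_A$ vanishes on $V_K$. By scaling and continuity, so does its homogenisation. By polarisation, $\kappa_A$ vanishes on $V_K^\ell$. Given $\boldsymbol\tau$, the rounds are independent with laws in $V_K$, and the expectation is $\kappa_A$ evaluated at those laws.

### D.5 The rule

Define
$$\tilde f(s)=\binom N\ell^{-1}\sum_{|\Lambda|=\ell}\ \sum_{A\in\mathcal A\cup\{*\}}\kappa_A(s^\Lambda)\,F_{A,\Lambda}(s).$$

Fix $\boldsymbol\tau$, a coalition $K\in\mathcal A$ and its cards. The two factors in each term use disjoint rounds, so they are independent. By property 3, only the terms with $A\subset K$ contribute to the expectation. By property 1, their expected weights sum to one. Hence (10) gives
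$$\mathbb E[\tilde f(s_K,x_{-K})\mid\boldsymbol\tau]=\binom N\ell^{-1}\sum_\Lambda h_\Lambda(\boldsymbol\tau).\tag{14}$$
This is exactly independent of $K$ and $s_K$, and it equals $\psi_{\sigma^2}(T_N)+O(N^{-1/2})$.

Next, by (11) and property 2, uniformly in $s$,
$$\tilde f(s)=\tfrac12\pi_*(\nu_s)+\sum_{A\in\mathcal A}\pi_A(\nu_s)\,\psi_{\sigma^2-q_A(\nu_s)}\big(\sqrt N\,\nu_sg_A\big)+O(N^{-1/2}).$$
By (13), replacing each $\pi_A$ with $\chi_A$ changes this by at most $B\delta$. After the replacement, the main term is a convex combination of numbers in $[0,1]$, because $q_A<\sigma^2$ on the support of $\chi_A$. So, for large $N$, we have $-2B\delta\le\tilde f\le1+2B\delta$ everywhere. Then
$$f=\frac{\tilde f+2B\delta}{1+4B\delta}$$
is a rule, and $|f-\tilde f|\le2B\delta$. By (14) and Lemma 2, it is exactly $k$-proof. By (14) and the choice of $\psi$,
$$\limsup_{N\to\infty}R(f)\le\operatorname{err}(\sigma)+\epsilon+2B\delta .$$

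The constant $B$ does not depend on $\delta$. Let $\delta\to0$, then $\epsilon\to0$ and $\sigma\downarrow\sigma^*_{J,k}$. The minimum in the proposition exists, since the $k$-proof rules form a non-empty compact polytope. Together with D.2, this completes the proof. ∎

## Appendix E. Full proofs of Propositions 4 and 5

### E.1 Proposition 4

If $k$ judges submit constant cards, any rule becomes a rule for $J-k$ fair judges. Lemma 3, under the vacuous condition $(\mathrm C_0)$, gives $\liminf R_k^{\max}(f_N)\ge\operatorname{err}(\sigma_{J-k,0})$. A fair panel of that size attains this rate by summing $g_{J-k,0}$.

For $k$-proof rules, $R_k^{\max}=R$ by Lemma 2. By Proposition 3, it suffices to show that $\sigma^*_{J,k}=\sigma_{J-k,0}$ for small $\alpha$, that is, for small $v$.

Let $0\le r<n/2$ and $b=\lceil n/2\rceil$. An odd polynomial of degree at most $n$ has degree at most $2b-1$. By Hermite interpolation at $\pm1$, it is determined by $Q(1),a_1,\dots,a_{b-1}$. The polynomial with $Q(1)=1$ and $a_1=\dots=a_{b-1}=0$ is feasible in (1) for $\sigma_{n,r}$. Its derivative is a multiple of $(1-z^2)^{b-1}$, so its coefficient $a_b$ is a non-zero number $\bar a_b$ depending only on $b$.

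Thus $\sigma^2_{n,r}=O(v^b)$. The minimiser must then have $a_i\to0$ for all $1\le i<b$, which forces $a_b\to\bar a_b$. Therefore
$$\sigma^2_{n,r}\sim\bar a_b^2\,v^b\Big/\binom nb\qquad(v\to0).$$
Increasing $n$ by one either raises $b$ or doubles $\binom nb$. So, for small $v$, the largest term in (2) is the one with the fewest judges.

For $J=3$ and $k=1$, the two terms are $\sigma_{3,1}^2=(3v^2+v^3)/4$ and $\sigma_{2,0}^2=v/2$. The second is at least the first exactly when $v^2+3v\le2$. ∎

### E.2 Proposition 5

For $J=2k+1$, Lemma 1 gives $Q'(z)=c_k(1-z^2)^k$, where $c_k^{-1}=\int_0^1(1-z^2)^k\,dz\in[1/(k+1),1]$. Expanding about $1$ and using (1),
$$\sigma^2_{2k+1,k}=c_k^2\sum_{r=0}^k\frac{\binom kr^2\,4^{k-r}\,v^{k+1+r}}{(k+1+r)^2\binom{2k+1}{k+1+r}} .$$
Let $\mathcal H(u)=-u\log u-(1-u)\log(1-u)$. By Stirling's formula,
$$\lim_{k\to\infty}\frac1k\log\sigma^2_{2k+1,k}=\max_{0\le u\le1}\Big[(1+u)\log v+(1-u)\log4+2\mathcal H(u)-2\mathcal H\big(\tfrac{1+u}2\big)\Big].$$
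The bracket has derivative $\log[v(1-u^2)/(4u^2)]$, which is decreasing. So the maximum is at $u=\sqrt{v/(v+4)}$, where the value is $2\log[2u/(1-u)]$. This has the sign of $u-\frac13$, and hence of $v-\frac12$. Moreover, $v=\frac12$ corresponds to $\alpha=\frac12-\frac1{\sqrt6}$.

If $v>\frac12$, then $\sigma^*_{2k+1,k}\ge\sigma_{2k+1,k}\to\infty$.

If $v<\frac12$, take $0\le i\le k$ and put $r=k-\lceil i/2\rceil$. Then $2r+1\le2k+1-i$ and $r\ge k-i$. Using only $2r+1$ of the judges gives $\sigma_{2k+1-i,k-i}\le\sigma_{2r+1,r}$. Since $r\ge\lfloor k/2\rfloor$, every term in (2) tends to zero, uniformly in $i$. ∎
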